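# An Upper Bound on the Error Exponent of Generalized Gaussian Channels, Asymptotically Tight at Low Rates and at Low Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from above the error exponent of the additive channel with noise density proportional to $e^{-\nu|z|^q}$ and an $r$-th power constraint $s^r$ on each codeword, for $q,r\ge1$. The bound is finite at every rate $R>0$. It never exceeds the sphere-packing bound or the Shannon upper bound of Tridenski and Somekh-Baruch. For all $q,r$ it is asymptotically tight in two limits: as $R\to0$ at fixed power, and as the power tends to zero with the rate scaled accordingly. For $r<q$ and $R\to0$, the exponent is asymptotic to an explicit constant times $\nu s^q(R^{-1}\ln R^{-1})^{q/r-1}$, and the sphere-packing bound is asymptotically too large by a factor of at least $2^{q-1}$. For $r<q$ and $r\le2$, the low-power limit of the reliability curve consists of an expurgated arc, a straight segment and a sphere-packing arc.

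## I. Introduction

This paper concerns the best error exponent of the additive white generalized Gaussian noise (AWGGN) channel, with shape parameter $q\ge1$, under a constraint on the $r$-th absolute power of the codewords, $r\ge1$. A good case to keep in mind is $q=2$, $r=1$:
$$w(y\,|\,x)=\sqrt{\nu/\pi}\,e^{-\nu(y-x)^2},\qquad \frac1n\sum_{i=1}^n|x_i|\le s .$$
Tridenski and Somekh-Baruch [1, Theorem 1] bound the exponent through a maximum-entropy estimate on the real line. In this example the resulting bound [1, Theorem 3] is infinite at all rates below $\ln(2\sqrt e/\pi)\approx0.048$ nats, however small $s$ is.

At low rates a maximum-entropy estimate on the integers does better. In outline, round every letter toward zero to a multiple of a step $A$, so that $x=Ak+u$ with $|x|=A|k|+|u|$. Let $\mu(R)$ be the least mean absolute value of an integer random variable with entropy $R$. If the average of $|k|$ is just below $\mu(R)$, then many of the $e^{nR}$ codewords share their integer parts. Two of them are at Bhattacharyya distance per letter at most about
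$$\frac\nu2\cdot\frac1n\sum_iu_i^2\;\le\;\frac{\nu A}2\cdot\frac1n\sum_i|u_i|\;\lesssim\;\frac{\nu A}2\big(s-A\mu(R)\big)\;\le\;\frac{\nu s^2}{8\mu(R)}. \tag{1}$$
We prove that the last expression bounds the exponent at every rate, and that it is asymptotically exact as $R\to0$.

Theorem 1 develops this argument into a converse for all $q,r\ge1$, and Theorem 2 gives closed forms such as (1). Theorem 3 shows that for $r<q$ the converse is asymptotically tight as $R\to0$, uniformly in the power (bounded away from zero if $r>2$). Theorems 4 and 5 give the low-rate and low-power limits for every $q,r$.

To our knowledge, the best earlier converse for general $q,r$ is the cost-constrained sphere-packing bound of Nakiboğlu [2], of which the bound in [1] is a relaxation. For finite alphabets, sphere packing is improved at low rates by the zero-rate and straight-line bounds of Shannon, Gallager and Berlekamp [3], by Elias-type bounds [4]–[6], and by the genie-aided bound of Somekh-Baruch [7]. These are the closest methods, and our list-and-pair argument follows [3] and [7]. We add a reduction of unbounded inputs to finite alphabets, and a step that makes large letters rarely coincide. That step adapts the spread-family argument from work on sunflowers [8], and it gives the sharp constant when $q>2$.

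Gallager [9] found the low-power reliability function when the capacity per unit cost is finite. For $r<q$ that capacity is infinite, and so is the zero-rate exponent. The low-power capacity for $q=2$, $r=1$ and nonnegative inputs was found by Li [10]. The order of growth in our low-rate result is the one suggested by Schütt's estimate for the entropy numbers of $\ell_r$ balls [11].

We do not determine the exponent at a fixed power and a fixed rate below the critical rate. We claim no improvement for $q=r=2$, where specialized bounds exist [12].

Sections II and III set up the problem. Section IV states and proves the theorems, using lemmas from the later sections. Sections V–VII contain the converse lemmas, Section VIII the codes, and the Appendix some elementary estimates.

## Notation

Logarithms are natural. For an input law $P$ and conditional densities $V=(V_x)$, the mutual information is $I(P,V)$ and the conditional divergence is $D(V\|w\,|\,P)$. We write $w_x=w(\cdot\,|\,x)$, and $w_{\mathbf x}$ for the product density given a word $\mathbf x$. Throughout,
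$$\theta=r/q,\qquad L=\ln(1/R),\qquad \bar\rho=\min\{\rho,1\},\qquad g(u)=\min\{u^2,1\}.$$
The symbol $C_\epsilon$ denotes a constant depending only on $\epsilon,q,r$.

## II. Communication system

The channel is memoryless, with density
$$w(y\,|\,x)=\frac{q\nu^{1/q}}{2\Gamma(1/q)}\,e^{-\nu|y-x|^q},\qquad \nu>0,\quad q\ge1 .$$
A code has $\lfloor e^{nR}\rfloor$ equiprobable messages and a measurable decoder. Every codeword satisfies $\frac1n\sum_i|x_i|^r\le s^r$, where $s>0$ and $r\ge1$. Let $P_e(n,R)$ be the infimum of the average error probability. We write $\overline E(R)$ and $\underline E(R)$ for the upper and lower limits of $-\frac1n\ln P_e(n,R)$ as $n\to\infty$.

Scaling inputs and outputs by $\nu^{1/q}$ shows that $\nu$ and $s$ enter only through
$$S=\nu^{r/q}s^r,\qquad S^{1/\theta}=\nu s^q .$$
In definitions and proofs we therefore take $\nu=1$ and power $S$. The set of finitely supported laws with $\mathbb E|X|^r\le S$ is denoted by $\mathcal P(S)$.

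## III. Definitions

**Distances.** Put $D(u)=D(w_u\|w_0)$ and
$$\gamma_\rho(u)=-(1+\rho)\ln\int w_u^{\frac1{1+\rho}}w_0^{\frac\rho{1+\rho}}=\min_f\big\{D(f\|w_u)+\rho D(f\|w_0)\big\}, \tag{2}$$
where the minimum is over densities $f$. The Bhattacharyya distance is $d(u)=\gamma_1(u)/2$. For independent $X,X'\sim\pi$, let $\Delta(\pi)=\mathbb E\,d(X-X')$. With $\xi\sim w_0$, the Fisher information is $J=q^2\,\mathbb E|\xi|^{2q-2}$. We also use
$$c(\rho)=\min_{0\le t\le1}\big\{(1-t)^q+\bar\rho\,t^q\big\}. \tag{3}$$
This function is concave and equals $2^{1-q}$ for $\rho\ge1$. For $q>1$ it equals $\bar\rho\,(1+\bar\rho^{1/(q-1)})^{1-q}$.

**Rounding.** For a step $A>0$, let $K$ be $X/A$ rounded toward zero, and let $U=X-AK$. Then $|U|<A$, $|U|\le|X|$, and
$$|K|^r+|U/A|^r\le|X/A|^r. \tag{4}$$
For $\lambda>0$ let $\vartheta(\lambda)=\sum_{k\in\mathbb Z}e^{-\lambda|k|^r}$. Nonnegativity of divergence and comparison with a geometric series give
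$$H(K)\le\lambda\,\mathbb E|K|^r+\ln\vartheta(\lambda),\qquad \ln\vartheta(\lambda)\le\frac2{e^\lambda-1}. \tag{5}$$
Define
$$\mu(R)=\max_{\lambda>0}\frac{R-\ln\vartheta(\lambda)}\lambda>0. \tag{6}$$
Taking $\lambda=L+\ln L$ shows that $\mu(R)\ge(1-o(1))R/L$ as $R\to0$. For $r=1$, $\mu(R)$ solves $R=\mu\operatorname{arsinh}(1/\mu)+\operatorname{arsinh}\mu$.

**Certificates.** A *certificate* on a finite set $\mathcal A\subset\mathbb R$ consists of a partition of $\mathcal A$ into cells, a function $\varphi\ge0$ that is constant on each cell, and a function $b\ge0$. We require
$$\Delta(\pi)\le\mathbb E_\pi[b(X)] \tag{7}$$
for every law $\pi$ on $\mathcal A$ of either of the following kinds:

- *pinned*: $\pi$ is supported on one cell;
- *spread*: $\pi$ gives each cell probability at most the value of $e^{-\varphi}$ on that cell.

A certificate is *plain* if it has one cell and $\varphi=0$. In that case (7) must hold for all $\pi$.

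**Tests.** Let $X\sim P$, with $P$ finitely supported. There are two kinds of tests for $P$, each with a rate and an exponent.

- A *channel test* is a conditional density $V$ with $D(V\|w\,|\,P)<\infty$. Its rate is $I(P,V)$ and its exponent is $D(V\|w\,|\,P)$.
- A *pair test* is a finite-valued random variable $Z$, jointly distributed with $X$, together with a certificate $(\varphi_z,b_z)$ on the support of each $P_{X|Z=z}$. Its rate is $I(X;Z)+\mathbb E\,\varphi_Z(X)$ and its exponent is $\mathbb E\,b_Z(X)$.

Let $E_0(\rho,P)$ be the infimum of $(\text{exponent}+\rho\cdot\text{rate})$ over channel tests. Let $E_1(\rho,P)$ be the same infimum over pair tests.

For example, the channel test $V_X=w_{AK+tU}$ gives
$$E_0(\rho,P)\le\rho H(K)+\mathbb E\big[D((1-t)U)+\rho D(tU)\big], \tag{8}$$
because $I(X;Y)\le H(K)+I(X;Y|K)\le H(K)+\mathbb E\,D(V_X\|w_{AK})$.

## IV. Main results

The first theorem rests on Lemmas 1 and 4, proved in Sections V and VII. The others evaluate it and supply matching codes.

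**Theorem 1 (Upper bound on the error exponent).** *For all $q,r\ge1$ and all $S,R>0$,*
$$\overline E(R)\;\le\;E_{\rm up}(R)\triangleq\sup_{P\in\mathcal P(S)}\ \sup_{\rho\ge0}\Big\{\min\big\{E_0(\rho,P),\,E_1(\rho,P)\big\}-\rho R\Big\}\;<\;\infty. \tag{9}$$

*Proof.* By (4) and (5), we can choose $\lambda$ and then $A$ so that $H(K)\le R$ for all $P\in\mathcal P(S)$. The pair test $Z=K$, with plain certificates and constant $b$, gives $E_{\rm up}(R)\le\max_{|u|\le2A}d(u)$. So $E_{\rm up}$ is finite on $(0,\infty)$. It is convex, and hence continuous there.

Suppose that $\overline E(R)>E>E_{\rm up}(R)$. Choose $R'\in(0,R)$ with $E_{\rm up}(R')<E$. Lemma 1 provides $P\in\mathcal P(S)$ and codes of rate at least $R'$, with compositions tending to $P$ and maximal error at most $e^{-nE}$.

Let $\mathcal K$ be the convex hull of the (rate, exponent) points of all tests for $P$. By Lemma 4, $\mathcal K$ misses the open quadrant $\{(a,e):a<R',\ e<E\}$. Hence there are $\lambda_1,\lambda_2\ge0$, not both zero, such that
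$$\lambda_1a+\lambda_2e\ge\lambda_1R'+\lambda_2E\qquad\text{for all }(a,e)\in\mathcal K .$$
A constant $Z$ with a plain certificate has rate zero, so $\lambda_2>0$. Taking $\rho=\lambda_1/\lambda_2$ gives $E_{\rm up}(R')\ge E$, a contradiction. $\square$

*Remark.* Dropping $E_1$ from (9) shows that $E_{\rm up}$ is at most the sphere-packing exponent [2, Eq. (12) and Lemma 3],
$$E_{\rm sp}(R)=\sup_{P\in\mathcal P(S)}\ \inf_{V:\,I(P,V)\le R}D(V\|w\,|\,P).$$
The objective in [1, Theorem 1] results from restricting $V$ in $E_0$ to a two-parameter family and bounding $I(P,V)$ from above. For $P$ not concentrated at zero, the side constraint there confines the two parameters to a compact set. The comparison therefore persists when $P$ is approximated by types, and $E_{\rm up}$ is at most the large-$n$ bound of [1].

For $r<q$ put
$$k_{q,r}=2^{1-q}\,\theta\,(1-\theta)^{1/\theta-1},\qquad\text{so that}\quad k_{2,1}=\tfrac18 .$$

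**Theorem 2 (Closed forms).** *Let $R>0$. If $1\le r<q\le2$, then*
$$E_{\rm up}(R)\le k_{q,r}\,\nu s^q\,\mu(R)^{1-q/r}. \tag{10}$$
*If $q=r=1$, then*
$$E_{\rm up}(R)\le\sup_{A>0}\big(A-2\ln(1+A/2)\big)\big(\nu s/A-\mu(R)\big). \tag{11}$$
*For fixed $\nu s$ and $R\to0$, the right side of (11) is at most $\nu s-(2-o(1))\sqrt{\nu sR}$.*

*Proof.* Let $\beta(u)=2^{1-q}|u|^q$ in the first case. In the second, let $\beta(u)=2d(u)=|u|-2\ln(1+|u|/2)$. By Lemmas 6(a) and 7(a), $Z=K$ with $b=\beta(U)$ is a pair test with plain certificates. In both cases $\beta(u)/|u|^r$ is nondecreasing in $|u|$.

Let $\lambda$ attain (6). Given $\rho>0$, choose $A$ with $\beta(A)=\rho\lambda$. Then
$$E_1(\rho,P)-\rho R\overset{(a)}\le\beta(A)\,\mathbb E|U/A|^r+\rho\big(\lambda\,\mathbb E|K|^r+\ln\vartheta(\lambda)-R\big)\overset{(b)}\le\beta(A)\big(S/A^r-\mu(R)\big),$$
where (a) uses (5), and (b) uses (4) and (6). The value $\rho=0$ contributes zero to (9). Taking the supremum over $A$ gives (11). In the first case the maximum is at $A^r=(1-\theta)S/\mu(R)$, which gives (10).

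The expression in (11) falls short of $S$ by $2S\ln(1+A/2)/A+\mu(R)\beta(A)$. The first term decreases in $A$, so for $A\le R^{-1/2}$ it is at least $(1-o(1))SL\sqrt R$. For larger $A$ the sum is at least $(1-o(1))(SL/A+RA/L)\ge(2-o(1))\sqrt{SR}$. $\square$

For comparison with (11), the bound of [1, Theorem 2] is at least $\nu s-(1+2\nu s)R$.

**Theorem 3 (Case $r<q$).** *Let $1\le r<q$, and define*
$$h(\rho)=\rho^{1-\theta}c(\rho)^\theta,\qquad \Phi(B)=\sup_{\rho\ge0}\{Bh(\rho)-\rho\},\qquad B=\frac{SL^{1-\theta}}R. \tag{12}$$
*As $R\to0$, each of $\underline E(R)$, $\overline E(R)$ and $E_{\rm up}(R)$ equals*
$$R\,\Phi(B)+o\big(R\,(1+\Phi(B))\big). \tag{13}$$
*If $r\le2$, this holds uniformly over all $S>0$. If $r>2$, it holds uniformly over $S\ge S_0$, for any fixed $S_0>0$.*

*Proof.* The function $h$ is concave, being a geometric mean of concave functions. Also $h(\rho)\le\rho$, and $h(\rho)/\rho\to1$ as $\rho\to0$. Thus $\Phi$ is continuous and vanishes exactly for $B\le1$. Differentiating on $\rho\ge1$ gives
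$$\Phi(B)=k_{q,r}B^{1/\theta}\qquad\text{for }B\ge B_1\triangleq2^{r-\theta}/(1-\theta). \tag{14}$$
Consequently $\ln(1+\Phi(B))$ is uniformly continuous in $\ln B$.

Fix $\epsilon\in(0,1)$. To each $\rho>0$ we attach the step $A$ defined by
$$c(\rho)A^q=\rho L,\qquad\text{so that}\qquad \rho LS/A^r=RB\,h(\rho). \tag{15}$$

*Upper bound.* By (5) with $\lambda=L+\ln L$, for small $R$,
$$H(K)\le(1+\epsilon)L\,\mathbb E|K|^r+\epsilon R. \tag{16}$$

For $\rho\le1$, use (8) with the minimizing $t$ of (3). Since $c(\rho)|U|^q\le\rho L|U/A|^r$, Lemma 6(b) gives
$$E_0(\rho,P)\le\rho H(K)+(1+\epsilon)\rho L\,\mathbb E|U/A|^r+2C_\epsilon\,\mathbb E\,g(X). \tag{17}$$

For $\rho>1$, use a pair test with $Z=K$. Let $T$ be the integer of Lemma 7(b), and write $v=U/A\in(-1,1)$. The cells are the level sets of $Tv$ rounded toward zero. Put $\varphi=0$ on the central cell $|v|<1/T$, and $\varphi=2\ln T$ on the others. We claim that every pinned or spread law satisfies
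$$\mathbb E|v-v'|^q\le2(1+\epsilon)\,\mathbb E|v|^r .$$
If the law is pinned to a noncentral cell, this holds because $|v-v'|\le1/T\le|v|$. In all other cases $\Pr\{|v|\ge1/T\}\le2/T$, and Lemma 7(b) applies.

Now $2^{1-q}A^q=\rho L$ and $g(u-u')\le2g(u)+2g(u')$. By Lemma 6(a),(b), the function
$$b=(1+\epsilon)^2\rho L|v|^r+4C_\epsilon\,g(U)$$
therefore satisfies (7). Moreover, $\varphi\le2T^r(\ln T)|v|^r\le\epsilon L|v|^r$ for small $R$. Hence
$$E_1(\rho,P)\le\rho H(K)+(1+4\epsilon)\rho L\,\mathbb E|U/A|^r+4C_\epsilon\,\mathbb E\,g(X). \tag{18}$$

Combining (15)–(18) with (4), we get for all $\rho$ and all $P\in\mathcal P(S)$
$$\min\{E_0,E_1\}-\rho R\le R\big[(1+4\epsilon)Bh(\rho)-(1-\epsilon)\rho\big]+4C_\epsilon\,\mathbb E\,g(X).$$
If $r\le2$, then $\mathbb E\,g(X)\le S$. If $S\ge S_0$, then $\mathbb E\,g(X)\le S/S_0$. Since $S=RB/L^{1-\theta}$ and $Bh(1)\le1+\Phi(B)$, it follows that
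$$E_{\rm up}(R)\le(1-\epsilon)R\,\Phi\Big(\frac{1+4\epsilon}{1-\epsilon}B\Big)+o\big(R(1+\Phi(B))\big).$$
Letting $\epsilon\to0$ and using the uniform continuity above gives the upper half of (13).

*Lower bound.* We may assume $B>1$. Let $\rho>0$ attain $\Phi(B)$, and put $\tau=Bh(\rho)/\rho$, so that $\Phi(B)=(\tau-1)\rho$. If $\rho>1$, stationarity gives $\tau=1/(1-\theta)$. If $\rho\le1$, concavity gives $B\le B_1$, while $\tau\le B$. In both cases
$$1<\tau\le B_1,\qquad \rho\le1+\Phi(B)/\theta. \tag{19}$$

By (15), $A^r/S=L/(\tau R)$. Apply Lemma 5 with $N=\lceil L/(\tau R)\rceil$. For small $R$ we have $\ln N\ge L$, so Lemma 6(c) gives
$$G(\rho)\ge\min\{\rho\ln N,\gamma_{\bar\rho}(A)\}-(1+\rho)\ln2\ge(1-\epsilon)\rho L-C_\epsilon-(1+\rho)\ln2 .$$
Since $1/N=(1-o(1))\tau R/L$, we obtain
$$\underline E(R)/R\ge\Phi(B)-(\epsilon B_1+o(1))(1+\rho),$$
uniformly in $S$. By (19), letting $\epsilon\to0$ completes the proof. $\square$

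**Theorem 4 (Low rates).** *Fix $q,r\ge1$ and $S>0$. Let $E(R)$ be any of $\underline E(R)$, $\overline E(R)$, $E_{\rm up}(R)$, and let $R\to0$.*

*(i) If $r<q$, then*
$$E(R)\sim k_{q,r}\,\nu s^q\Big(\frac{\ln(1/R)}R\Big)^{q/r-1},\qquad \liminf_{R\to0}\frac{E_{\rm sp}(R)}{E(R)}\ge2^{q-1}. \tag{20}$$

*(ii) If $q\le r$, then $E(R)$ is at most, and converges to,*
$$\Delta^*(S)=\sup\Big\{\sum_jt_j\Delta(\pi_j):\ \sum_jt_j\,\mathbb E_{\pi_j}|X|^r\le S\Big\}<\infty,$$
*where the supremum is over finite mixtures of finitely supported laws.*

*Proof.* (i) The first assertion follows from (13) and (14), since $B\to\infty$.

For the second, let $\delta=R/((1-\theta)L)$ and $A=(S/\delta)^{1/r}$. Let $P$ put mass $\delta$ at $A$ and the rest at $0$. By the first assertion, $\theta\delta A^q\sim2^{q-1}E(R)\to\infty$. It suffices to show that $I(P,V)\le R$ forces $D(V\|w\,|\,P)\ge(\theta-o(1))\delta A^q$. We may assume that $D(V\|w\,|\,P)\le\delta A^q$.

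Fix $\eta\in(0,1)$ and let $F=\{y>\eta A\}$. We use the tail estimate $-\ln\Pr\{\xi>a\}\sim a^q$, and three applications of
$$D(f\|f')\ge f(F')\ln\frac1{f'(F')}-\ln2,$$
which holds for any event $F'$.

- For $(V_0,w_0)$ and $F$, it gives $V_0(F)=O(\delta)$. So the output law $Q$ satisfies $Q(F)=O(\delta)$.
- For $(V_A,Q)$ and $F$, together with $\delta D(V_A\|Q)\le R$, it gives $V_A(F)\le1-\theta+o(1)$.
- For $(V_A,w_A)$ and $F^c$, it then gives $D(V_A\|w_A)\ge(\theta-o(1))(1-\eta)^qA^q$.

Now let $\eta\to0$.

(ii) The function $\Delta^*$ is concave and nondecreasing. It is finite because $d(u)=O(1+|u|^r)$ by Lemma 6. Let $S'\mapsto\alpha+\beta S'$ be a supporting line at $S$. Then $b(x)=\alpha+\beta|x|^r$ is a plain certificate, so $E_{\rm up}(R)\le\Delta^*(S)$.

For the reverse inequality, take a mixture with moment strictly below $S$ and value above $\Delta^*(S)-\epsilon$. Draw $2\lfloor e^{nR}\rfloor$ words with independent letters, using $\pi_j$ on a fraction $t_j$ of the coordinates. By Hoeffding's inequality there is an $a>0$ such that each of the following has probability at most $e^{-an}$ for large $n$: a given word violates the constraint; a given pair is at Bhattacharyya distance below $n(\Delta^*(S)-2\epsilon)$.

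For $R<a$, some realization therefore retains half its words after all offending words are deleted. The union bound gives $\underline E(R)\ge\Delta^*(S)-2\epsilon-R$. $\square$

*Remark.* Part (ii) extends the zero-rate theorem of [3] to these channels. Two cases are worth recording.

For $q=r\le2$ we have $\Delta^*(S)=2^{1-q}\nu s^q$. Lemmas 6(a) and 7(a) give the upper bound. By Lemma 6(c), it is approached by putting mass $S/A^q$ at $A$ and the rest at $0$, with $A\to\infty$.

For $q=1$, $r=2$ we have $d(u)\le\min\{u^2/8,|u|/2\}$. With $F^{-1}$ the quantile function of $X$, the Cauchy–Schwarz inequality gives $\mathbb E|X-X'|=2\int_0^1(2t-1)F^{-1}(t)\,dt\le2\sqrt{\mathbb EX^2/3}$. Hence
$$\overline E(R)\le\min\{\nu^2s^2/4,\ \nu s/\sqrt3\}\qquad\text{for all }R>0 .$$
The bound of [1, Theorem 4] is infinite below $\frac12\ln(\pi/e)$ and starts from $\nu s$ at that rate.

**Theorem 5 (Low power).** *Fix $q,r\ge1$, and define a scale $\sigma$ and a function $h$ by the table.*

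| Case | Parameters | $\sigma$ | $h(\rho)$ |
|---|---|---|---|
| (i) | $r<q$, $r\le2$ | $S(\ln(1/S))^{1-\theta}$ | $\rho^{1-\theta}c(\rho)^\theta$ |
| (ii) | $q\le r\le2$ | $S$ | $\sup_{u>0}\gamma_{\bar\rho}(u)/u^r$ |
| (iii) | $r>2$ | $S^{2/r}$ | $\frac J2\cdot\frac{\bar\rho}{1+\bar\rho}$ |

*Let $E$ be any of $\underline E$, $\overline E$, $E_{\rm up}$. For every $\chi>0$,*
$$\lim_{S\to0}\frac{E(\chi\sigma)}\sigma=e(\chi)\triangleq\sup_{\rho\ge0}\{h(\rho)-\rho\chi\}.$$
*In case (i), with $\chi_1=(1-\theta)2^{\theta-r}$ and $\chi_2=(1-\theta/2)2^{\theta-r}$,*
$$e(\chi)=\begin{cases}k_{q,r}\,\chi^{1-q/r},&0<\chi\le\chi_1,\\[2pt] 2^{\theta-r}-\chi,&\chi_1\le\chi\le\chi_2,\\[2pt] \displaystyle\max_{0\le\rho\le1}\big\{\rho\,(1+\rho^{1/(q-1)})^{\theta-r}-\rho\chi\big\},&\chi\ge\chi_2 .\end{cases} \tag{21}$$

*Proof.* (i) For $R=\chi\sigma$ we have $L\sim\ln(1/S)$ and $B\to1/\chi$. Theorem 3 gives the limit $\chi\Phi(1/\chi)=e(\chi)$. Formula (21) follows from (14), since $h(1)=2^{\theta-r}$ and the right and left derivatives of $h$ at $1$ are $\chi_1$ and $\chi_2$.

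(ii) Here $h$ is finite, because $\gamma_{\bar\rho}(u)\le D(u)=O(|u|^r)$ by Lemma 6. For $\rho\le1$, the minimizers in (2) form a channel test that gives $E_0(\rho,P)\le\mathbb E\,\gamma_\rho(X)\le Sh(\rho)$. By Lemma 7(a), $b(x)=h(1)|x|^r$ is a plain certificate, so $E_1(\rho,P)\le Sh(1)$. Thus $E_{\rm up}(\chi S)\le Se(\chi)$.

For the lower bound, fix $A$ and $\rho\in(0,1]$, and apply Lemma 5 with $N=\lceil A^r/S\rceil\to\infty$. This gives $\underline E(\chi S)/S\ge\gamma_\rho(A)/A^r-\rho\chi-o(1)$.

(iii) Take $A=1$. By (5) with $\lambda=\ln(1/S)$, we have $H(K)=o(\sigma)$ uniformly in $P$. Also $\mathbb EU^2\le\sigma$ and $\mathbb E|U|^r\le S=o(\sigma)$. By Lemma 6(b),
$$D(u)\le(J/2+\epsilon)u^2+C_\epsilon|u|^r\qquad\text{for }|u|\le1 .$$
For $\rho\le1$, use (8) with $t=1/(1+\rho)$. For $\rho>1$, use $Z=K$ with $b=(J/2+\epsilon)U^2/2+C_\epsilon|U|^r$, which is a plain certificate by Lemmas 6(a) and 7(a). Both tests give
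$$\min\{E_0,E_1\}\le(h(\rho)+\epsilon)\sigma+2C_\epsilon S+\rho H(K).$$
The upper bound follows from the continuity of $e$.

For the lower bound, apply (24) below to the two inputs $\pm a$, where $a=\sqrt\sigma$. Put $\alpha=1/(1+\rho)$ and $\ell=\frac12\ln(w_a/w_{-a})$. Since $-\ln z\ge1-z$, the first term of (24) is at least
$$\int\sqrt{w_aw_{-a}}\,\big[\cosh\ell-(\cosh\alpha\ell)^{1/\alpha}\big].$$
The bracket is nonnegative and equals $(1-\alpha)\ell^2/2+O(\ell^4)$ for small $\ell$. Also $\ell^2/\sigma\to q^2|y|^{2q-2}$ almost everywhere. By Fatou's lemma the integral is at least $(h(\rho)-o(1))\sigma$. $\square$

Case (ii) recovers Gallager's result [9], and case (iii) is the classical curve of a very noisy channel [13]. They are included to show that $E_{\rm up}$ is tight in this limit for all $q,r$. The new case is (i), where the reliability function lies strictly above the straight line $2^{\theta-r}-\chi$ for $\chi<\chi_1$.

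For the example of the Introduction, (21) equals $1/(8\chi)$ up to $\chi=1/(2\sqrt2)$, and then $1/\sqrt2-\chi$ up to $\chi=3/(4\sqrt2)$. It reaches zero at $\chi=1$, in agreement with the capacity asymptotics of [10].

## V. Reduction to finite alphabets

The last step of the next proof is the probability comparison by Hölder's inequality used by Atar and Merhav [14].

**Lemma 1 (Finite alphabet).** *Let $0\le E<\overline E(R)$ and $0<R'<R$. There are $P\in\mathcal P(S)$ and, for infinitely many $n$, codes with at least $e^{nR'}$ messages and maximal error at most $e^{-nE}$, whose codewords have a common composition. This composition is supported in the support of $P$ and tends to $P$.*

*Proof.* Fix $E'\in(E,\overline E(R))$. For infinitely many $n$ there is a code with average error at most $e^{-nE'}$. Its better half has maximal error at most $2e^{-nE'}$.

Round the codewords with step $A$. Their integer parts satisfy $\sum_i|k_i|^r\le nS/A^r$. The number of such integer vectors is at most $\exp\{n(\lambda S/A^r+\ln\vartheta(\lambda))\}$. Choose $\lambda$ and then $A$ to make this at most $e^{n(R-R')/2}$.

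Keep the messages with the most frequent vector $\mathbf k$, and translate their codewords and decision regions by $-A\mathbf k$. The error probabilities are unchanged, the power does not increase, and all letters now lie in $(-A,A)$.

Next round each letter toward zero to a multiple of $\eta>0$, and keep the most frequent composition. This loses a polynomial factor in the number of messages. Along a subsequence the compositions converge to some $P\in\mathcal P(S)$. Replace the $o(n)$ letters outside the support of $P$ by a fixed letter in that support.

It remains to control these changes of letters. For $p>1$ put $\zeta(u)=(\int w_u^pw_0^{1-p})^{1/p}$. By dominated convergence $\zeta$ is finite and continuous, and $\zeta(0)=1$. For any event $F$, Hölder's inequality gives
$$w_{\mathbf x'}(F)\le w_{\mathbf x}(F)^{1-1/p}\prod_i\zeta(x_i'-x_i).$$
All changes are at most $\eta$, except for $o(n)$ that are at most $2A$. Choose $p$ with $(1-1/p)E'>E$, and then $\eta$ small enough. With the same decision regions, the maximal error is at most $e^{-nE}$ for large $n$. $\square$

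## VI. Converse lemmas

**Lemma 2 (Close pair).** *Let $n\ge2$, and let each coordinate $i$ carry a certificate $(\varphi_i,b_i)$ on a finite set $\mathcal A_i$. Let $\mathcal L$ be an indexed family of words in $\prod_i\mathcal A_i$, each satisfying*
$$\sum_i\varphi_i(x_i)\le F,\qquad \sum_ib_i(x_i)\le G .$$
*If $|\mathcal L|\ge ne^F$, then two members with different indices satisfy $\sum_id(x_i-x_i')\le Gn/(n-1)$.*

*Proof.* Choose a set $\mathcal I$ of coordinates and a cell $c_i$ for each $i\in\mathcal I$. Let $\mathcal L'$ consist of the members that lie in all the chosen cells. Make the choice that maximizes
$$|\mathcal L'|\exp\sum_{i\in\mathcal I}\varphi_i(c_i).$$
The empty choice shows that the maximum is at least $|\mathcal L|$. So $\mathcal L'$ is nonempty, the sum is at most $F$, and $|\mathcal L'|\ge n$.

Let $\pi_i$ be the law of the $i$-th letter of a uniform member of $\mathcal L'$. For $i\in\mathcal I$ it is pinned. For $i\notin\mathcal I$ it is spread, since otherwise adding a cell at $i$ would increase the maximum.

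By (7), two independent uniform members are at mean distance $\sum_i\Delta(\pi_i)\le G$. Their indices differ with probability at least $1-1/n$. $\square$

**Lemma 3 (Two codewords).** *Let $\mathbf x,\mathbf x'$ be words of equal length at most $n$ over a finite set $\mathcal A$. The two error probabilities of any test between them add up to at least*
$$\exp\Big\{-\sum_id(x_i-x_i')-C_{\mathcal A}\sqrt n\Big\},$$
*where $C_{\mathcal A}$ depends only on $\mathcal A$ and $q$.*

*Proof.* Put $\ell_i=\frac12\ln(w_{x_i}(Y_i)/w_{x_i'}(Y_i))$. The sum of the error probabilities is at least
$$\int\min\{w_{\mathbf x},w_{\mathbf x'}\}=e^{-\sum_id(x_i-x_i')}\,\mathbb E\,e^{-|\sum_i\ell_i|},$$
where the $Y_i$ are independent, with densities proportional to $\sqrt{w_{x_i}w_{x_i'}}$. The reflection $y\mapsto x_i+x_i'-y$ shows that $\mathbb E\,\ell_i=0$. The variances are bounded, so $\mathbb E|\sum_i\ell_i|\le C_{\mathcal A}\sqrt n$. Jensen's inequality finishes the proof. $\square$

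## VII. Error exponent

**Lemma 4 (Mixture of tests).** *Let $(a^*,e^*)$ be a convex combination of the (rate, exponent) points of finitely many tests for $P$, and let $a^*<R'$. Consider codes with $M\ge e^{nR'}$ messages whose common composition is supported in the support of $P$ and tends to $P$. Their average error is at least $e^{-n(e^*+o(1))}$.*

*Proof.* Write $a^*=I+F$, where $I$ is the weighted sum of the mutual informations and $F$ is that of the terms $\mathbb E\,\varphi_Z(X)$. Write $e^*=D_0+G$, where $D_0$ comes from the channel tests and $G$ from the pair tests. Fix $\epsilon>0$ with $a^*+2\epsilon<R'$.

Assign a test to each coordinate independently, with the given weights. Where a channel test is assigned, record the channel output. Where a pair test is assigned, record a symbol $Z_i$ drawn from that test's law $P_{Z|X=x_i}$, independently of the noise.

Let $\omega$ consist of the assignments and the records. We use three densities for $\omega$:

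- $f_m$ is its density given message $m$;
- $f_m'$ is the same, except that each recorded output is drawn from the assigned $V$ in place of $w$;
- $f_0$ is the product of the $P$-averages of the single-letter factors of $f_m'$.

Let $\mathcal L(\omega)$ be the set of messages $m$ with $f_m'(\omega)>0$ for which
$$\Big|\ln\frac{f_m'}{f_0}-nI\Big|\le n\epsilon,\qquad \ln\frac{f_m'}{f_m}\le n(D_0+\epsilon),$$
$$\sum\varphi_{Z_i}(x_i(m))\le n(F+\epsilon),\qquad \sum b_{Z_i}(x_i(m))\le n(G+\epsilon).$$
The last two sums run over the pair-test coordinates.

Under $f_m'$, all four quantities are sums of independent integrable variables with finitely many different laws. By the law of large numbers, for large $n$ each $m$ belongs to $\mathcal L$ with $f_m'$-probability at least $1/2$. Summing over $m$ gives
$$\int|\mathcal L|\,f_0\ge\tfrac12Me^{-n(I+\epsilon)}. \tag{22}$$
For large $n$, the number $N_0=ne^{n(F+\epsilon)}$ is at most half the right side of (22).

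Given $\omega$ and $m$, the unrecorded outputs are independent, with densities $w_{x_i(m)}$. Let $\varepsilon_m(\omega)$ be the conditional error probability. Apply Lemma 2 on the pair-test coordinates repeatedly, removing one pair from $\mathcal L(\omega)$ each time. This yields at least $(|\mathcal L(\omega)|-N_0)/2$ disjoint pairs. By Lemma 3, for large $n$,
$$\sum_{m\in\mathcal L(\omega)}\varepsilon_m(\omega)\ge\tfrac12\big(|\mathcal L(\omega)|-N_0\big)\,e^{-n(G+2\epsilon)}. \tag{23}$$
The average error therefore satisfies
$$\frac1M\sum_m\int\varepsilon_mf_m\overset{(a)}\ge\frac{e^{n(I-D_0-2\epsilon)}}M\int f_0\sum_{m\in\mathcal L}\varepsilon_m\overset{(b)}\ge\tfrac18e^{-n(e^*+5\epsilon)},$$
where (a) uses the definition of $\mathcal L$, and (b) uses (22) and (23). $\square$

## VIII. Pulse-position codes

We use Gallager's random-coding and expurgated bounds [13, Chs. 5 and 7]. For a memoryless channel with $N$ inputs and output densities $W_1,\dots,W_N$, the following exponents are achievable at rate $R'$:
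$$-\ln\int\Big(\frac1N\sum_jW_j^{1/(1+\rho)}\Big)^{1+\rho}-\rho R',\qquad 0\le\rho\le1, \tag{24}$$
$$-\rho\ln\frac1{N^2}\sum_{j,j'}\Big(\int\sqrt{W_jW_{j'}}\Big)^{1/\rho}-\rho R',\qquad \rho\ge1. \tag{25}$$

**Lemma 5 (Pulse positions).** *For $A>0$, $\rho>0$ and any integer $N\ge A^r/S$, we have $\underline E(R)\ge G(\rho)/N-\rho R$, where*
$$G(\rho)=\begin{cases}-\ln\big(N^{-\rho}+e^{-\gamma_\rho(A)}\big),&\rho\le1,\\ -\rho\ln\big(N^{-1}+e^{-\gamma_1(A)/\rho}\big),&\rho\ge1.\end{cases}$$

*Proof.* Split the block into frames of length $N$, padding with zeros. In each frame send $A$ in one position and $0$ elsewhere. The power constraint holds, and the frames form an $N$-input channel used at limiting rate $NR$.

Distinct frames are at Bhattacharyya distance $2d(A)=\gamma_1(A)$, so (25) gives the case $\rho\ge1$.

For $\rho\le1$, let $\Lambda_j=(w_A(Y_j)/w_0(Y_j))^{1/(1+\rho)}$, with independent $Y_j\sim w_0$. By symmetry, the integral in (24) equals
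$$\mathbb E\Big[\Lambda_1\Big(\frac1N\sum_j\Lambda_j\Big)^\rho\Big]\le N^{-\rho}\,\mathbb E\Lambda_1^{1+\rho}+(\mathbb E\Lambda_1)^{1+\rho}=N^{-\rho}+e^{-\gamma_\rho(A)} .$$
Here we separated the term $j=1$ by subadditivity of $z^\rho$, and applied Jensen's inequality to the rest. $\square$

## Appendix

**Lemma 6 (Noise estimates).** *Let $\epsilon\in(0,1)$.*

*(a) $d(u)\le D(u/2)$. If $q\le2$, then $D(u)\le|u|^q$.*

*(b) $D(u)\sim Ju^2/2$ as $u\to0$, and $D(u)\le(1+\epsilon)|u|^q+C_\epsilon\,g(u)$ for all $u$.*

*(c) $\gamma_\rho(u)\ge(1-\epsilon)c(\rho)|u|^q-C_\epsilon$ for all $u$ and $0\le\rho\le1$.*

*Proof.* (a) Put $\Xi(u)=\frac12(|\xi+u|^q+|\xi-u|^q)-|\xi|^q$. Then $D(u)=\mathbb E\,\Xi(u)$ and $d(u)=-\ln\mathbb E\,e^{-\Xi(u/2)}$. Jensen's inequality gives the first claim. For $q\le2$, concavity and subadditivity of $z^{q/2}$ give
$$\Xi(u)\le(\xi^2+u^2)^{q/2}-|\xi|^q\le|u|^q .$$

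(b) Let $\psi(y)=q|y|^{q-1}\operatorname{sgn}y$. Then $D'(u)=\int\psi(y)w_0(y-u)\,dy$, so $D'(0)=0$. Since $w_0'=-\psi w_0$ almost everywhere,
$$D''(u)=\mathbb E[\psi(\xi+u)\psi(\xi)]\to J\qquad\text{as }u\to0 .$$
Also $D$ is continuous, and $D(u)/|u|^q\to1$ as $|u|\to\infty$. These facts give both claims.

(c) Let $f(y)=(|y-u|^q+\rho|y|^q)/(1+\rho)$. It is at least $c(\rho)|u|^q/(1+\rho)$, and also at least $|y-u|^q/2$. Combining these bounds with weights $1-\epsilon$ and $\epsilon$ shows that the integral in (2) is at most
$$(2/\epsilon)^{1/q}\exp\{-(1-\epsilon)c(\rho)|u|^q/(1+\rho)\}. \qquad\square$$

**Lemma 7 (Mean distances).** *Let $X,X'$ be independent, with the same finitely supported law.*

*(a) If $f(u)=|u|^p$ with $0<p\le2$, or if $f=d$ and $q=1$, then $\mathbb Ef(X-X')\le2\,\mathbb Ef(X)$.*

*(b) For $r<q$ and $\epsilon\in(0,1)$ there is an integer $T=T(\epsilon,q,r)$ with the following property. If $|X|<1$ and $\Pr\{|X|\ge1/T\}\le2/T$, then $\mathbb E|X-X'|^q\le2(1+\epsilon)\,\mathbb E|X|^r$.*

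*Proof.* (a) The case $p=2$ is immediate. In the other cases $f(u)=\int(1-\cos\omega u)\,dm(\omega)$ for a positive measure $m$. This is classical for $|u|^p$.

For $q=1$, direct integration gives $d(u)=|u|/2-\ln(1+|u|/2)$. By Pólya's criterion, $d''(u)=(2+|u|)^{-2}$ is the cosine transform of a nonnegative density. Integrating twice gives the representation.

With $\phi$ the characteristic function of $X$, the claim now follows from $1-|\phi|^2\le2(1-\operatorname{Re}\phi)$.

(b) Let $a$ and $a'$ be the larger and the smaller of $|X|$ and $|X'|$. Then
$$|X-X'|^q\le(1+\epsilon/2)\,a^q+C_\epsilon\,a'^q .$$
We have $\mathbb Ea^q\le2\,\mathbb E|X|^r$, and
$$a'^q\le|X|^r\big(T^{r-q}+\mathbf 1\{|X'|\ge1/T\}\big).$$
By independence, it suffices to choose $T$ with $C_\epsilon(T^{r-q}+2/T)\le\epsilon$. $\square$
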